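# POTENTIALS FOR THE ABSTRACT TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Formulating the model
3. Essential potentials
4. A space with few couplings
5. Existence of optimal solutions
6. Existence of potentials

References

## 1. Introduction

This paper determines the real-valued Borel costs for which every optimal flow has dual prices, whatever the probability spaces of sources and sinks may be.

Faden (1969, Theorem 17) proved that such prices exist for the equality-constrained problem if the cost is bounded and continuous, open sets are measurable, and the product space has the strong Lindelöf property. He required no tightness of the measures. Later work removed continuity and boundedness on Polish spaces. What can be said if one keeps Faden's freedom in the choice of spaces?

The question has a natural setting. A source may be an agent with many characteristics, of which only one, its location, affects the freight bill. Locations form a Polish space, but agents need not. Nor need the bill be continuous: a loading charge already makes it jump.

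The answer is combinatorial. Call a finite list of shipments a *bad cycle* if rotating its destinations lowers its cost. Dual prices exist for all optimal flows, on all spaces of agents, exactly when the following holds: from every uncountable Borel family of bad cycles, one can assemble a bad cycle whose shipments come from distinct members of the family (Theorem 4). Costs are finite but may be unbounded, and all constraints are equalities. Faden's theorem is a special case.

The criterion can be checked in examples. For a loading charge plus the $\alpha$-th power of Euclidean distance, it holds exactly when $\alpha<1$. These same costs also admit problems with a duality gap (Theorem 5). Thus the result does not follow from any theorem asserting that primal and dual values agree.

We also find out what optimality implies when the criterion fails. For any real measurable cost, an optimal flow has prices in an almost-everywhere sense (Theorem 1). This is all that can be said in terms of locations: every distribution of shipments with integrable cost and such prices comes from an optimal flow on suitable spaces (Theorem 3).

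## 2. Formulating the model

A *problem* consists of probability spaces $(A,\Sigma',\mu)$ and $(B,\Sigma'',\nu)$ and a real-valued cost $r$, measurable for $\Sigma'\otimes\Sigma''$. A *coupling* of finitely many probabilities is a probability on the product sigma-field having them as marginals. A *flow* is a coupling of $\mu$ and $\nu$. A flow $\phi$ is *optimal* if $r$ is $\phi$-integrable and $\int r\,d\phi\le\int r\,d\psi$ for every flow $\psi$ with $\int r^+d\psi<\infty$.

**Definition:** A *potential* for $\phi$ is a pair of measurable functions $p:A\to\mathbb R\cup\{+\infty\}$ and $q:B\to\mathbb R\cup\{-\infty\}$ such that

$$q(y)-p(x)\le r(x,y)\ \text{ everywhere, with equality }\phi\text{-a.e.}\tag{1}$$

For bounded $r$ this amounts to Faden's "measure potential". Indeed, (1) then bounds $p$ below and $q$ above everywhere, and bounds both on the other side almost everywhere. So for large $M$ the bounded pair $\min(p,M)$, $\max(q,-M)$ still satisfies (1). Integrating, we see that this pair maximizes $\int q\,d\nu-\int p\,d\mu$ subject to $q-p\le r$, and that the maximum is $\int r\,d\phi$.

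For points $z=(x,y)$ and $z'=(x',y')$, put

$$w(z,z')=r(x,y')-r(x',y').$$

Since $y$ does not appear, we also write $w(x,z')$. A tuple $(z_1,\dots,z_n)$ is a *bad cycle* if, with $z_{n+1}=z_1$,

$$\sum_i w(z_i,z_{i+1})=\sum_i r(x_i,y_{i+1})-\sum_i r(x_i,y_i)<0.\tag{2}$$

A set is *monotone* if no bad cycle has all its terms in the set. A probability $\phi$ is *monotone* if some measurable monotone set has measure one. It is *essentially monotone* if, for each $n$, the bad cycles of length $n$ form a null set for the product measure $\phi^n$. A flow with a potential is monotone, because the set where equality holds in (1) is monotone.

Next we separate the cost from the spaces.

**Definition:** Let $X,Y$ be Polish spaces and $r:X\times Y\to\mathbb R$ a Borel function. A *problem over $r$* consists of arbitrary probability spaces $A,B$, measurable maps $u:A\to X$ and $v:B\to Y$, and the cost $r(u(a),v(b))$. The *image* of a flow is its distribution on $X\times Y$ under $(u,v)$.

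Every problem is a problem over some Borel cost, since a product-measurable function depends on only countably many rectangles.

We now describe the earlier work. Potentials are classically built from sums along chains, as in Rockafellar (1966), Faden's Theorem 15, and Rüschendorf (1996). On Polish spaces, Kellerer (1984) proved duality for bounded Borel costs. Beiglböck, Goldstern, Maresch and Schachermayer (2009), extending Schachermayer and Teichmann (2009), treated finite non-negative Borel costs on Polish spaces. They showed that, for flows of finite cost, optimality, monotonicity and the existence of a potential are equivalent.

For abstract spaces there are two lines of results, both for costs lying between sums of integrable functions of one variable. Ramachandran and Rüschendorf (1995) restrict a space: duality holds if one marginal is perfect. Rigo (2020), whose work is closest to ours, restricts the cost. He proves duality, for instance, for bounded costs continuous in a variable that ranges over a separable metric space. Bachir (2025) treats separable Baire measures by admitting finitely additive flows. These papers give sufficient conditions for the absence of a duality gap. Our condition is necessary and sufficient for Faden's conclusion, which concerns a given optimal flow.

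We use standard facts on Polish spaces from Kechris (1995), the axiom of choice, and the following two results.

**Lemma 1:** (Kellerer 1984; see Beiglböck et al. 2009, Section 2) Let $\phi$ be a Borel probability on a Polish space $Z$. Suppose the Borel set $G\subset Z^n$ is null for every coupling of $n$ copies of $\phi$. Then there is a $\phi$-null Borel set containing at least one term of each tuple in $G$.

**Lemma 2:** (Mycielski 1964, 1967)

(a) Let $K$ be a non-empty Polish space without isolated points, and let $G$ be a dense $G_\delta$ subset of $K^2$. There is a Cantor set $C\subset K$ such that every pair of distinct points of $C$ lies in $G$.

(b) Let $\rho$ be an atomless probability on a standard Borel space $S$, and let $R_m\subset S^m$ be $\rho^m$-null for $m=1,2,\dots$. There is an uncountable Borel set $C\subset S$ such that no tuple of distinct points of $C$ lies in any $R_m$.

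(Part (b) is Mycielski's theorem for Lebesgue measure, transferred by the isomorphism theorem for measures.)

## 3. Essential potentials

In this section the spaces and the real measurable cost are arbitrary. We follow Faden's Lemma 3 and Theorem 15, with independent samples from the flow in place of points of its support.

**Definition:** An *essential potential* for a flow $\phi$ is a pair of real measurable functions $p,q$ such that

$$q(y)-p(x)\le r(x,y)\quad(\mu\otimes\nu)\text{-a.e.},\tag{3}$$

$$q(y)-p(x)\ge r(x,y)\quad\phi\text{-a.e.}\tag{4}$$

**Theorem 1:** Every optimal flow is essentially monotone. A flow is essentially monotone iff it has an essential potential.

**Proof:** Suppose $\phi$ is optimal and the bad cycles of length $n$ have positive $\phi^n$-measure. Choose a set $G$ of them, of positive measure, on which all the $r(x_i,y_j)$ are bounded. Let $\alpha_i$ and $\beta_i$ be the images of $\phi^n|_G$ under $(x_i,y_i)$ and $(x_i,y_{i+1})$. Then $\alpha_i\le\phi$, and $\sum\alpha_i$ has the same marginals as $\sum\beta_i$. Hence

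$$\phi+\frac1n\sum_i(\beta_i-\alpha_i)$$

is a flow. By (2) it costs less than $\phi$, a contradiction.

Next suppose that $\phi$ has an essential potential. No cycle of length one is bad. For $n\ge2$, each $(x_i,y_{i+1})$ has law $\mu\otimes\nu$ under $\phi^n$. So, almost everywhere,

$$\sum r(x_i,y_{i+1})\ge\sum q(y_i)-\sum p(x_i)\ge\sum r(x_i,y_i).$$

Conversely, let $\phi$ be essentially monotone. By Fubini's theorem there is a point $z_0$ such that, for every $k$, the cycle $(z_0,z_1,\dots,z_k)$ is bad only for a $\phi^k$-null set of $(z_1,\dots,z_k)$. Define

$$h_1(x)=w(x,z_0),\qquad h_{n+1}(x)=\operatorname*{ess\,inf}_{z'}\,[w(x,z')+h_n(x')],\qquad h=\inf_n h_n,$$

where the essential infimum is taken with respect to $\phi$. These functions take values in $[-\infty,\infty)$ and are measurable. (An essential infimum is below $t$ iff the corresponding section of a measurable set has positive measure.)

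We claim that, for all $n,k\ge1$,

$$w(z_0,z_1)+\dots+w(z_{k-1},z_k)+h_n(x_k)\ge0\quad\phi^k\text{-a.e.}\tag{5}$$

For $n=1$ this is the choice of $z_0$. The case $(n+1,k)$ follows from the case $(n,k+1)$ by taking the essential infimum over $z_{k+1}$. With $k=1$, (5) shows that $h$ is finite $\mu$-a.e.

For every $x$, the definition gives $h(x)\le w(x,z')+h(x')$ for $\phi$-almost all $z'$. Put $p=-h$ where $h$ is finite, and $p=0$ elsewhere. Then

$$p(x')+r(x',y')\le p(x)+r(x,y')\quad\text{for }(\mu\otimes\phi)\text{-almost all }(x,z').\tag{6}$$

Let $q(y)$ be the $\mu$-essential infimum of $p(x)+r(x,y)$. Then $q<\infty$, (3) holds by Fubini's theorem, and (4) follows from (6). By (4), $q$ is finite outside a null set, on which we reset it to zero. QED

## 4. A space with few couplings

To show that Theorem 1 is sharp, we need a space which rules out most singular flows but gives no advantage to the dual problem.

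**Theorem 2:** Let $\phi$ be a Borel probability on a Polish space $Z$. There are a probability space $(\Omega,\Sigma,P)$ and a measurable map $z:\Omega\to Z$ with law $\phi$, having the following properties.

(i) For every coupling of $P$ with itself, the image on $Z^2$ is absolutely continuous with respect to $\phi^2$ off the diagonal.

(ii) Let $f_1,\dots,f_n$ be bounded measurable functions on $\Omega$, and $g$ a bounded Borel function on $Z^n$. Suppose that $\sum_l f_l(\omega_l)\le g(z(\omega_1),\dots,z(\omega_n))$ throughout $\Omega^n$. Then
$$\sum_l\int f_l\,dP\le\int g\,d\pi$$
for every coupling $\pi$ of $n$ copies of $\phi$.

The proof uses two familiar devices. One is Bernstein's transfinite construction of sets of full outer measure. The other is the fact that two uniform variables can satisfy $s<s'$ with probability near one, but not with probability one.

**Proof:** Fix a compatible metric on $Z$, and use the maximum metric on $Z^2$. Let $\mathcal H$ be the family of compact $\phi^2$-null subsets of $Z^2$ that miss the diagonal, the empty set included. For $H\in\mathcal H$ and $k\ge1$, choose $\delta_k(H)>0$ so that the open $\delta_k(H)$-neighborhood $H^k$ of $H$ satisfies

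$$\phi^2(H^k)\le2^{-k}.\tag{7}$$

Let $I$ be the product of $\mathcal H$ with a set of cardinality $\aleph_1$, and write $H_i$ for the first component of $i\in I$. The cardinality of $I$ is at most $\mathfrak c$, that of the continuum. Put

$$T=Z\times(Z^{\mathbb N}\times\mathbb R)^I,$$

with the product sigma-field. A point of $T$ has a coordinate $z$ and, for each $i$, a *block* $((\xi_{ik})_{k\ge1},s_i)$. Let $\bar P$ make all coordinates independent, with $z$ and each $\xi_{ik}$ of law $\phi$, and each $s_i$ uniform on $[0,1]$.

For countable $J\subset I$, let $(T_J,P_J)$ be the Polish factor consisting of $z$ and the blocks in $J$. Every measurable set or real function on $T$ depends on only one such factor. We shall find $\Omega$ inside $T$.

*Step 1: The sets to be avoided.* Primes mark the coordinates of the second point of a pair. Let $Q_i\subset T^2$ be the measurable set defined by three conditions:

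- $(z,z')\in H_i$;
- $s_i\le1$ and $s_i'\le1$;
- only finitely many $k$ satisfy $(\xi_{ik},z')\in H_i^k$ or $(z,\xi'_{ik})\in H_i^k$.

For $i,j\in I$, put
$$Q_{ij}=Q_i\cap\{s_i\ge s_i'\}\cap\{s_j\le s_j'\}.$$

Let $\psi$ be a coupling of $\bar P$ with itself such that $\psi\{(z,z')\in H\}>0$ for some $H\in\mathcal H$. We claim that $\psi(Q_{ij})>0$ for some $i,j$.

First let $V$ be any measurable map from $T^2$ into a Polish space. Then, for all but countably many $i$, block $i$ of the first point is $\psi$-independent of $V$. To see this, fix Borel sets $E$ and $F$. The centered indicators of the events "block $i$ lies in $F$" are mutually orthogonal in $L^2(\psi)$. By Bessel's inequality, all but countably many are orthogonal to $1_E(V)$. Now let $E$ and $F$ run through countable generating fields. The same statement holds for the blocks of the second point.

Apply this with $V=(z,z')$. We get an $i$ with $H_i=H$ for which each of the two blocks is, separately, independent of $(z,z')$. Both $(\xi_{ik},z')$ and $(z,\xi'_{ik})$ then have law $\phi^2$. By (7) and the Borel–Cantelli lemma, $Q_i$ equals $\{(z,z')\in H\}$ up to a $\psi$-null set.

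Given this event, $s_i$ and $s_i'$ have the same mean. So $Q_i\cap\{s_i\ge s_i'\}$ has positive measure. Now take $V$ to be the indicator of this last set. For a suitable $j$, the variables $s_j$ and $s_j'$ have the same mean given that set. Hence $\psi(Q_{ij})>0$.

*Step 2: The sets to be met.* A *task* is a triple $(n,J,K)$, where $n\ge1$, $J\subset I$ is countable and non-empty, and $K\subset T_J^n$ is non-empty and compact, subject to two conditions:

- $s_j(e_1)<\dots<s_j(e_n)$ for all $e=(e_1,\dots,e_n)\in K$ and all $j\in J$;
- some coupling $\gamma$ of $n$ copies of $P_J$ gives positive mass to every non-empty relatively open subset of $K$.

There are at most $\mathfrak c$ tasks. For $e\in K$, we regard each $e_l$ as a point of $T$ as follows: for $i\notin J$, set $s_i(e_l)=l+1$ and set every $\xi_{ik}(e_l)$ equal to a fixed point of $Z$. Thus

$$s_i(e_1)<\dots<s_i(e_n)\quad\text{for all }i\in I.\tag{8}$$

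Fix a task. We claim that $K$ contains a Cantor set $C$ such that, for all distinct $e,e'\in C$, all $l\le n$ and all $j\in J$,

$$\operatorname{dist}\big(\xi_{jk}(e_l),z(e'_l)\big)<\delta_k(H_j)\quad\text{for infinitely many }k.\tag{9}$$

Given $l,j,k_0$, the pairs satisfying this inequality for some $k\ge k_0$ form an open subset of $K^2$. To show that it is dense, let $U,U'\subset K$ be non-empty and relatively open. Choose a compact $L\subset U'$ with $\gamma(L)>0$. The compact set $F=\{z(e'_l):e'\in L\}$ has $\phi(F)>0$.

Under $\gamma$, the variables $\xi_{jk}(e_l)$, $k\ge1$, are independent with law $\phi$. So almost surely infinitely many of them lie in $F$. Since $\gamma(U)>0$, there are $e\in U$, $k\ge k_0$ and $e'\in L$ with $\xi_{jk}(e_l)=z(e'_l)$. This proves density. Also $K$ has no isolated points, because $\gamma$ has no atoms. Baire's theorem and Lemma 2(a) now give $C$.

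Fix $\omega\in T$ and $l\le n$. If $i\notin J$, no $e\in C$ has $(e_l,\omega)\in Q_i$, since $s_i(e_l)>1$. If $i\in J$, at most one does. For suppose that distinct $e,e'$ both did. Then $(z(e_l'),z(\omega))\in H_i$, so (9) puts $(\xi_{ik}(e_l),z(\omega))$ in $H_i^k$ infinitely often. This contradicts $(e_l,\omega)\in Q_i$.

The same argument applies to the pairs $(\omega,e_l)$. Say that $\omega$ *excludes* $e$ if some $(e_l,\omega)$ or $(\omega,e_l)$ lies in some $Q_i$. We have shown that each $\omega\in T$ excludes only countably many members of $C$.

*Step 3: The construction.* Well-order the tasks so that each has fewer than $\mathfrak c$ predecessors. At each task, choose a member $e$ of its Cantor set that is excluded by no point selected earlier, and select the points $e_1,\dots,e_n$. This is possible because fewer than $\mathfrak c$ members have been excluded. Let $\Omega$ be the set of all selected points. Then

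$$\Omega^2\cap Q_{ij}=\emptyset\quad\text{for all }i,j.\tag{10}$$

(For points from different tasks, this follows from the choice just made. For distinct points from one task, it follows from (8). For a point paired with itself, it holds because $H_i$ misses the diagonal.)

*Step 4: Verification.* Fix a coupling $\pi$ of $n$ copies of $\phi$, a countable non-empty $J\subset I$, and $\epsilon>0$. Choose $\epsilon_j>0$ with $n\sum_{j\in J}\epsilon_j\le\epsilon$. Define a probability $\gamma$ on $T_J^n$ as follows. Draw the $n$ coordinates $z$ from $\pi$. Independently, draw all the $\xi$'s from $\phi$, and numbers $\sigma_j$ uniformly from $[0,1)$. Put

$$s_j(e_l)=\sigma_j+l\epsilon_j\pmod 1.$$

Then $\gamma$ is a coupling of $n$ copies of $P_J$. The event $O$ that $s_j(e_1)<\dots<s_j(e_n)$ for all $j\in J$ has probability at least $1-\epsilon$.

Let $W\subset T_J^n$ be a Borel set whose preimage in $T^n$ misses $\Omega^n$. Then

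$$\gamma(W)\le\epsilon.\tag{11}$$

Otherwise $W\cap O$ contains a compact set of positive measure. The support $K$ of the restriction of $\gamma$ to that set defines a task. The tuple chosen for this task lies both in $\Omega^n$ and in the preimage of $W$, which is impossible.

With $n=1$, (11) shows that every measurable set missing $\Omega$ is $\bar P$-null. Hence $P(E\cap\Omega)=\bar P(E)$ defines a probability on the trace sigma-field $\Sigma$, and $z$ has law $\phi$ under it.

A coupling of $P$ with itself induces, by inclusion, a coupling of $\bar P$ with itself. By (10), the latter vanishes on every $Q_{ij}$. By Step 1, its image on $Z^2$ vanishes on every $H\in\mathcal H$. Inner regularity gives (i).

For (ii), extend the $f_l$ to bounded measurable functions on $T$, and choose $J$ so that they all depend only on $T_J$. Apply (11) to $W=\{\sum f_l>g\}$. With $M=\sup|\sum f_l-g|$, we obtain

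$$\sum_l\int f_l\,dP=\int\sum_l f_l(e_l)\,d\gamma\le\int g\,d\pi+M\epsilon.$$

Let $\epsilon$ tend to zero. QED

## 5. Existence of optimal solutions

We can now say which distributions of shipments come from optimal flows, and which of them guarantee a potential.

**Theorem 3:** Let $X,Y$ be Polish spaces, $r:X\times Y\to\mathbb R$ a Borel function, and $\phi$ a Borel probability on $X\times Y$ for which $r$ is integrable.

(a) $\phi$ is the image of an optimal flow in some problem over $r$ iff $\phi$ is essentially monotone.

(b) If $\phi$ is monotone, then every flow with image $\phi$, in every problem over $r$, has a potential.

(c) If $\phi$ is essentially monotone but not monotone, then it is the image of an optimal flow which is not monotone, and which therefore has no potential.

**Proof:** (a) Necessity follows from Theorem 1, since a cycle is bad iff its image is bad.

For sufficiency, apply Theorem 2 to $Z=X\times Y$ and $\phi$. Take $A=B=\Omega$, and let $u,v$ be the two components of the map $z$. The *diagonal flow*, which is the law of $(\omega,\omega)$ under $P$, has image $\phi$. We show that it is optimal.

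Take any flow for which the positive part of the cost is integrable, and let $\pi$ be its image on $Z^2$. Its cost, less that of the diagonal flow, is $\int w\,d\pi$, and $w^+$ is $\pi$-integrable. Let $(p,q)$ be an essential potential for $\phi$. By (3) and (4),

$$p(x')-p(x)\le w(z,z')\tag{12}$$

for $\phi^2$-almost all $(z,z')$. On the diagonal both sides are zero. So (12) holds $\pi$-a.e., by Theorem 2(i).

Let $p_m$ be $p$ truncated to $[-m,m]$. The function $p_m(x')-p_m(x)$ has $\pi$-integral zero, since the marginals of $\pi$ agree. It is at most $w^+$ almost everywhere. Fatou's lemma gives

$$0\le\int[p(x')-p(x)]\,d\pi\le\int w\,d\pi,$$

as required.

(b) This is the classical construction, with measurability handled as in Beiglböck et al. (2009). We include it because $r$ may be unbounded in both directions.

Let $\Gamma$ be a Borel monotone set of measure one, and fix $z_0\in\Gamma$. Let $h(x)$ be the infimum of the sums

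$$w(x,z_1)+w(z_1,z_2)+\dots+w(z_n,z_0)$$

over all $n\ge0$ and $z_1,\dots,z_n\in\Gamma$. (For $n=0$ the sum is $w(x,z_0)$.) Then $h<\infty$, and $h(x)\ge-w(z_0,z)$ whenever $z=(x,y)\in\Gamma$. Also

$$h(x)\le w(x,z')+h(x')\quad\text{for all }x\in X,\ z'\in\Gamma.\tag{13}$$

The sets $\{h<t\}$ are analytic, hence universally measurable. So $h$ is finite and Borel on a Borel set $X_0$ of full measure for the first marginal of $\phi$. Put $p=-h$ on $X_0$ and $p=+\infty$ elsewhere, and let
$$q(y)=\inf_x\,[p(x)+r(x,y)].$$

By (13), $q(y')=p(x')+r(x',y')$ on $\Gamma\cap(X_0\times Y)$. The sets $\{q<t\}$ are analytic, so $q$ is finite and Borel on a Borel set of full measure for the second marginal. Reset $q$ to $-\infty$ outside that set. Then $(p\circ u,q\circ v)$ is a potential for every flow with image $\phi$.

(c) Use the diagonal flow from (a). Suppose it were concentrated on a measurable monotone set $\Gamma$. Then $N=\{\omega:(\omega,\omega)\notin\Gamma\}$ is $P$-null. Let $G_n\subset Z^n$ be the Borel set of bad cycles of length $n$. Throughout $\Omega^n$ we have

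$$-\sum_l1_N(\omega_l)\le-1_{G_n}\big(z(\omega_1),\dots,z(\omega_n)\big).$$

By Theorem 2(ii), $G_n$ is null for every coupling of $n$ copies of $\phi$. Apply Lemma 1 for each $n$, and remove the resulting null sets from $Z$. What remains is a monotone set of $\phi$-measure one, contrary to hypothesis. QED

## 6. Existence of potentials

It remains to express the difference between the two kinds of monotonicity in terms of the cost alone.

**Definition:** An *obstruction* for $r$ is an uncountable Borel set $\mathcal O\subset(X\times Y)^n$, for some $n$, with two properties:

- every member of $\mathcal O$ is a bad cycle;
- if $c^1,\dots,c^m$ are any distinct members of $\mathcal O$, and $z_i$ is a term of $c^i$ for each $i$, then $(z_1,\dots,z_m)$ is not a bad cycle.

No measure appears in this definition. The following is our main result.

**Theorem 4:** Let $X,Y$ be Polish spaces and $r:X\times Y\to\mathbb R$ a Borel function. The following are equivalent.

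(a) In every problem over $r$, every optimal flow has a potential.

(b) In every problem over $r$, every optimal flow is monotone.

(c) $r$ has no obstruction.

(d) Every essentially monotone Borel probability on $X\times Y$ is monotone.

If $r$ is bounded, the potentials in (a) can be taken bounded. They then solve the dual problem, whose value equals that of the primal.

**Proof:** The last assertion, and the implication from (a) to (b), were shown in Section 2.

*(b) implies (c).* Let $\mathcal O$ be an obstruction. Passing to an uncountable Borel subset, we may assume that $r$ is bounded on the terms of its members. Let $\rho$ be an atomless probability on $\mathcal O$. Draw a member from $\rho$, pick one of its $n$ terms uniformly, and let $\phi$ be the law of that term. Then $r$ is $\phi$-integrable.

Independent repetitions almost surely use distinct members, so $\phi$ is essentially monotone. But any Borel set of $\phi$-measure one contains all the terms of $\rho$-almost every member, so $\phi$ is not monotone. By Theorem 3(c), statement (b) fails.

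*(c) implies (d).* Let $\phi$ be essentially monotone but not monotone. By Lemma 1 there are an $n$ and a coupling $\pi$ of $n$ copies of $\phi$ which gives positive mass to the set $G_n$ of bad cycles of length $n$. Let $\rho$ be $\pi$ conditioned on $G_n$. Each of its $n$ marginals is absolutely continuous with respect to $\phi$.

Let $R_m\subset G_n^m$ consist of those $(c^1,\dots,c^m)$ for which some choice of a term $z_i$ from each $c^i$ gives a bad cycle $(z_1,\dots,z_m)$. For each of the $n^m$ choices of positions, the law of $(z_1,\dots,z_m)$ under $\rho^m$ is absolutely continuous with respect to $\phi^m$. Hence $\rho^m(R_m)=0$.

For every $c\in G_n$, the constant tuple $(c,\dots,c)$ lies in $R_n$. It follows that $\rho$ has no atoms. The set supplied by Lemma 2(b) is then an obstruction.

*(d) implies (a).* The image of an optimal flow is essentially monotone by Theorem 3(a), and hence monotone. Apply Theorem 3(b). QED

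**Corollary:** Let $r$ be as in Theorem 4, and suppose that $r(\cdot,y)$ is upper semi-continuous for each $y$. Then (a)–(d) hold.

**Proof:** We check (d). Let $\phi$ be essentially monotone, with marginals $\mu,\nu$ and essential potential $(p,q)$. For each $U$ in a countable base of $X$, let $p_U$ be the essential infimum of $p$ on $U$, taken to be $+\infty$ if $\mu(U)=0$.

Let $X_0$ be the set of $x$ such that $p(x)\ge p_U$ for every basic $U$ containing $x$. Let $Y_0$ be the set of $y$ for which the inequality in (3) holds for $\mu$-almost all $x$. Both are Borel sets of measure one.

Take $x\in X_0$, $y\in Y_0$ and $t>r(x,y)$. There is a basic $U$ containing $x$ on which $r(\cdot,y)<t$. Hence $p(x)\ge p_U\ge q(y)-t$. Thus $q-p\le r$ throughout $X_0\times Y_0$. The subset where equality holds is monotone, and it has $\phi$-measure one by (4). QED

Faden's Theorem 17 follows. Under his hypotheses, each set $\{r<t\}$ with $t$ rational is a countable union of open measurable rectangles $U_{tn}\times V_{tn}$. Map $A$ and $B$ into $\{0,1\}^{\mathbb Q\times\mathbb N}$ by the indicators of the $U_{tn}$ and of the $V_{tn}$. Define

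$$\hat r(x,y)=\inf\{t: x_{tn}=y_{tn}=1\text{ for some }n\},$$

truncated to the interval $[\inf r,\sup r]$. This function is upper semi-continuous. After the total mass is normalized, his problem is a problem over $\hat r$, and the corollary applies.

Our last theorem concerns costs which are not upper semi-continuous in either variable.

**Theorem 5:** Let $X=Y=\mathbb R^d$ and $\kappa,\alpha>0$. Put $r(x,x)=0$, and $r(x,y)=\kappa+|x-y|^\alpha$ for $x\ne y$.

(a) The conditions of Theorem 4 hold iff $\alpha<1$.

(b) For every $\alpha$, there is a problem over $r$ with bounded cost in which every flow costs at least $\kappa$, while every bounded dual-feasible pair has value at most zero.

**Proof:** (a) Write $D(x,y)=|x-y|^\alpha$, and let $\Delta$ be the diagonal of $X\times Y$.

Suppose $\alpha<1$. We check condition (d), adapting an argument for concave costs from Gangbo and McCann (1996). Let $\phi$ be essentially monotone, and let $\phi_1$ be its restriction to the complement of $\Delta$. Let $S$ be the support of $\phi_1$ with $\Delta$ removed, so that $\phi(S\cup\Delta)=1$.

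We have $r\le\kappa+D$ everywhere, with equality off $\Delta$. Therefore

$$\sum D(x_i,y_i)\le\sum D(x_i,y_{i+1})\tag{14}$$

holds $\phi_1^n$-a.e. By continuity it holds on all of $S^n$.

If $S$ contained both $(x,m)$ and $(m,y)$, then (14) would give $D(x,m)+D(m,y)\le D(x,y)$. This is impossible, since $\alpha<1$ and $m$ differs from both $x$ and $y$. So no origin in $S$ is also a destination in $S$. Hence $r=\kappa+D$ at every pair occurring in (14), and $S$ is monotone for $r$.

Finally, $r$ is a metric. Deleting a term $(m,m)$ from a cycle of length at least two therefore cannot increase the sum in (2). Since no cycle of length one is bad, $S\cup\Delta$ is monotone.

Now suppose $\alpha\ge1$. We work on a line in $\mathbb R^d$. Choose $h>0$ with $(2^\alpha-2)h^\alpha<\kappa$. Then

$$\big((t,t+h),\ (t+h,t+2h)\big),\qquad 0\le t\le h/2,$$

are bad cycles. In a cycle whose terms come from distinct members of this family, no origin equals a destination, so the charges $\kappa$ cancel in (2). Each $y_i-x_i$ equals $h$, and the numbers $y_{i+1}-x_i$ have average $h$. By Jensen's inequality the cycle is not bad. The family is thus an obstruction.

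(b) Identify $[0,1]$ with a unit segment in $\mathbb R^d$. Apply Theorem 2 to Lebesgue measure on $Z=[0,1]^2$, and form the problem on $A=B=\Omega$ used in Theorem 3(a).

The image on $Z^2$ of any flow gives no mass to $\{x=y'\}$. Off the diagonal this follows from Theorem 2(i), and on the diagonal it follows from $\phi\{x=y\}=0$. So every flow costs at least $\kappa$.

For the dual, apply Theorem 2(ii) with $g(z,z')=r(x,y')$, taking $\pi$ to be the law of $((x,y),(y,x))$. Since $\int g\,d\pi=0$, every bounded feasible pair has value at most zero. QED

For $\alpha<1$, the problem in (b) can have no optimal flow, by (a). Thus these costs allow a duality gap, but a problem over them with bounded cost has no gap once its minimum is attained. Part (b) also shows that perfectness cannot simply be dropped from the theorem of Ramachandran and Rüschendorf, a question recorded by Rigo.

We close with a remark on inequality constraints, which the theorems above do not cover. Faden's footnote 10 conjectures that his Theorem 15 extends to them. The extension would require $p,q\ge0$, equality $q-p=r$ on the support of the flow, and $q=0$ on the support of the oversupply. In that generality it fails.

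Let $A=\{a_0,a_1,\dots\}$ be discrete, with capacity $2^{-n}$ at $a_n$. Let $B=\{0,1,\frac12,\frac13,\dots\}$ have its usual topology, with requirement one at $0$ and none elsewhere. Put $r(a_n,1/n)=-1$ for $n\ge1$, and $r=1$ otherwise. This cost is bounded and continuous. It is optimal to send all of $a_0$ to $0$ and all of $a_n$ to $1/n$. The point $0$ lies in the support of the oversupply, which forces $q(0)=0$. But $(a_0,0)$ lies in the support of the flow, which forces $q(0)=1+p(a_0)\ge1$.
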